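# LINEAR CONVERGENCE AT SINGULAR ARCS: RUNGE-KUTTA APPROXIMATIONS IN THE GOH INNER PRODUCT FOR SINGLE-INPUT AFFINE CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider smooth control-affine systems with one bounded input and a fixed initial state. The cost is the maximum of finitely many smooth functions of the final state. On singular arcs, these problems are ill-conditioned in $L_2$. We replace the $L_2$ inner product by the Goh inner product, which compares integrals of controls, and prove that the basic first order descent method converges locally at a linear rate in this norm if and only if the cost grows quadratically in it. Nothing is assumed about the number, arrangement or junctions of the bang and singular arcs. A multiplier qualification is required only when several cost functions are active.

The proof establishes an error bound in terms of the optimality function. When this bound holds at an accumulation point, a mesh doubling algorithm based on any explicit Runge-Kutta method of order at least two makes a bounded number of iterations on each mesh. It attains cost error $O(N^{-2})$ with $O(N)$ evaluations of the dynamics in total. For a single cost function satisfying the strengthened generalized Legendre-Clebsch inequality along all trajectories, these rates hold from every starting control, after almost every polynomial perturbation of sufficiently high degree.

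**Key words.** optimal control, singular arcs, consistent approximations, error bounds, Goh transformation, Runge-Kutta integration

**AMS subject classifications.** 49M25, 49M05, 49K40, 65K10, 65L06

## 1. INTRODUCTION

The work needed to solve a discretized optimal control problem depends on the inner product in which it is posed. Schwartz and Polak [17] showed that Runge-Kutta (RK) methods yield consistent approximations in the sense of [15], and that the Euclidean inner product on control samples should be replaced by that of $L_2$. They ended by asking how meshes, integration orders and iteration counts should be chosen so as to minimize the total work.

The $L_2$ inner product is appropriate when the second variation is coercive in $L_2$; see [11] for recent results in that setting. When the problem is affine in the control, the second variation is compact, and condition numbers on a mesh with $N$ steps can grow like $N^2$. For bang-bang solutions, the first variation compensates for this, and error bounds [14] and convergence rates for gradient projection [16] are available. On a singular arc the first variation vanishes. The shooting and switch point methods of [4,2] handle such arcs, but require the sequence of arcs as input. The discretization theory of [10] assumes a bang-singular-bang structure.

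The norm suited to second order conditions on singular arcs has been known since the work of Goh [12] and Dmitruk [6]; see [3] for the bang-singular case. It is the $L_2$ norm of the integrated control, together with the final value of that integral. In this paper we use it to define the optimality function and the algorithms. For smooth single-input problems with a fixed initial state and a minimax terminal cost, we prove the following.

*(i)* At a stationary point, quadratic growth in the Goh norm is equivalent to local minimality together with an error bound, and to local linear convergence of the descent method (Theorem 3.2). There is no hypothesis on the structure of the control, and no strict complementarity hypothesis on the control bounds. A qualification is imposed if several cost functions are active. For a single cost function, growth also gives convergence of Newton's method with order $5/3$ (Corollary 3.6).

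*(ii)* After a random linear perturbation, every local minimizer satisfying a pointwise Legendre condition has quadratic growth. For a single cost function with a positive Legendre-Clebsch coefficient along all trajectories, the error bound generically holds at every stationary point (Theorem 4.1).

*(iii)* If the error bound holds at an accumulation point, a mesh doubling strategy solves the problem to discretization accuracy with a bounded multiple of the evaluations used by one integration on the final mesh (Theorem 5.4). This gives a sharp answer, up to a constant factor, to the question in [17] for strategies that integrate on that mesh.

To our knowledge, neither an error bound nor a linear rate was known for nonlinear problems with an unrestricted bang-singular structure. The passage from an error bound to a linear rate is standard [13,8]. The difficulty is the error bound itself. Quadratic growth implies it for convex functions [8] and semialgebraic functions [7], but not in general [7]. Here, growth controls the first variation plus *half* the second variation, whereas the usual stability argument requires the first variation plus the *whole* second variation. We close this gap by shrinking control variations so that the first variation scales quadratically. At a simple switching time, this uses the familiar curvature term of bang-bang theory (see, e.g., [5]). Our construction works for an arbitrary zero set of the switching function.

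Section 2 defines the problem and the descent method. Section 3 proves the error bound, and Section 4 treats generic problems. Section 5 constructs the RK approximations and the mesh doubling algorithm. Section 6 contains examples.

## 2. PROBLEM DEFINITION

Consider the system

$$\dot x=h_0(x)+u\,h_1(x),\qquad x(0)=x_0\in\mathbb R^n,\qquad |u(t)|\le1,\quad t\in[0,1], \tag{2.1}$$

and functions $\zeta^\nu:\mathbb R^n\to\mathbb R$, $\nu=1,\dots,q$.

**Assumption 2.1.** The functions $h_0,h_1,\zeta^\nu$ are $C^\infty$, and $h_0,h_1$ have compact support. □

This assumption holds throughout. The support condition can be arranged by a cutoff whenever the admissible trajectories are uniformly bounded. Integral costs that are affine in $u$, and explicit dependence on time, are included by adding states.

**The Goh Inner Product.** We identify a control with its integral $y(t)=\int_0^tu$. The feasible set becomes

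$$K\triangleq\{y\mid y(0)=0,\ |\dot y|\le1\text{ a.e.}\}.$$

Let $Y$ be the $L_2$ space of the measure $dt+\delta_1$ on $[0,1]$, with

$$\langle v,v'\rangle\triangleq\int_0^1vv'\,dt+v(1)v'(1),\qquad \|v\|^2\triangleq\langle v,v\rangle. \tag{2.2}$$

We also write $\|v\|_1\triangleq\int_0^1|v|\,dt+|v(1)|$. The set $K$ is convex and compact in $Y$. A difference $w$ of two elements of $K$ satisfies $w(0)=0$ and $|\dot w|\le2$. Integrating to the left of a maximum point of $|w|$ therefore gives

$$\|w\|_\infty^3\le6\|w\|^2. \tag{2.3}$$

Thus convergence in $K$ means uniform convergence of $y$, or equivalently weak convergence of $u$. With $f^\nu(y)\triangleq\zeta^\nu(x(1))$, our problem is

$$\mathbf{CP}\qquad\min_{y\in K}\psi(y),\qquad\psi(y)\triangleq\max_{\nu}f^\nu(y).$$

**Properties of the Defining Functions.** Let $f=\sum\mu_\nu f^\nu$ be a convex combination. Along the trajectory of $y\in K$, let $p$ solve

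$$\dot p=-(Dh_0+uDh_1)^Tp,\qquad p(1)=\sum\mu_\nu\nabla\zeta^\nu(x(1)).$$

With $[X,X']=DX'\,X-DX\,X'$, define the continuous functions

$$\sigma\triangleq p\cdot h_1,\qquad A\triangleq p\cdot[h_0,[h_1,h_0]],\qquad R\triangleq p\cdot[h_1,[h_1,h_0]]. \tag{2.4}$$

Here $\sigma$ is the switching function and $R$ is the generalized Legendre-Clebsch coefficient.

**Lemma 2.2.** There is a constant $\kappa$, independent of $\mu$ and $y\in K$, with the following properties.

*(a)* The gradient $g=\nabla f(y)\in Y$ satisfies $g=-\dot\sigma$ on $[0,1)$ and $g(1)=\sigma(1)$. For Lipschitz $v$ with $v(0)=0$,

$$\langle g,v\rangle=\int_0^1\sigma\dot v\,dt,\qquad\text{and}\qquad\ddot\sigma=-A-Ru\quad\text{a.e.} \tag{2.5}$$

The functions $g,A,R$ are bounded by $\kappa$.

*(b)* The Hessian has the form

$$Q_y(v,v')=\int_0^1Rvv'\,dt+B_y(v,v'),\qquad|B_y(v,v')|\le\kappa\|v\|_1\|v'\|_1, \tag{2.6}$$

where $B_y$ is compact. Moreover, $\|Q_y\|\le\kappa$, and $\|Q_{y'}-Q_y\|\le\kappa\|y'-y\|_\infty$ for $y'\in K$.

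**Proof.** We use the nonlinear form of Goh's transformation. Let $\Phi_s$ be the flow of $h_1$ and write $x(t)=\Phi_{y(t)}(z(t))$. Then

$$\dot z=F(z,y),\qquad F(z,s)\triangleq D\Phi_s(z)^{-1}h_0(\Phi_s(z)),$$

and $f=\tilde\zeta(z(1),y(1))$ for a smooth function $\tilde\zeta$. These formulas define $f$ for bounded measurable $y$, which now acts as the control.

Let $H=\pi\cdot F$, where $\pi=D\Phi_y(z)^Tp$ is the adjoint of the transformed problem. Then $g=H_y$ on $[0,1)$, $g(1)=\tilde\zeta_y$, and

$$Q_y(v,v)=\int_0^1\big(H_{yy}v^2+2vH_{yz}\delta z+H_{zz}(\delta z,\delta z)\big)dt+D^2\tilde\zeta\,(\delta z(1),v(1))^2 .$$

The linearized state $\delta z$ is obtained from $v$ by an integral operator with bounded kernel. Hence all terms except the first define a form with bounded kernel, which is Hilbert-Schmidt. All coefficients are Lipschitz in $y$ for the uniform norm.

Finally, $F_s$ and $F_{ss}$ are the pullbacks by $\Phi_s$ of $[h_1,h_0]$ and $[h_1,[h_1,h_0]]$. So $H_y=p\cdot[h_1,h_0]$ and $H_{yy}=R$. The identity $\frac d{dt}(p\cdot X)=p\cdot[h_0+uh_1,X]$ and an integration by parts give (a). □

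We write $Q_y(v)=Q_y(v,v)$ and identify forms with operators. The letter $C$ denotes constants that may change from line to line. By (2.3), if $y,y+w\in K$, then

$$\begin{aligned}\|\nabla f(y+w)-\nabla f(y)-Q_yw\|&\le C\|w\|^{5/3},\\ |f(y+w)-f(y)-\langle\nabla f(y),w\rangle-\tfrac12Q_y(w)|&\le C\|w\|^{8/3}.\end{aligned} \tag{2.7}$$

**Optimality Conditions.** Fix $\gamma\ge\kappa$. We use the minimax optimality function of [15,17], with the inner product (2.2):

$$\theta(y)\triangleq\min_{y'\in K}\Big\{\max_\nu\big[f^\nu(y)+\langle\nabla f^\nu(y),y'-y\rangle\big]+\frac\gamma2\|y'-y\|^2\Big\}-\psi(y). \tag{2.8}$$

Let $Ty$ be the unique minimizer. For $q=1$, $T$ is a projected gradient step. Both $\theta$ and $T$ are continuous, because $K$ is compact. Strong convexity of the expression in braces and the bound $\|Q_y\|\le\gamma$ give, for $y,y'\in K$,

$$\frac\gamma2\|Ty-y\|^2\le-\theta(y)\le\psi(y)-\psi(Ty), \tag{2.9a}$$

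$$\psi(y)+\theta(y)\le\psi(y')+\gamma\|y'-y\|^2. \tag{2.9b}$$

By the minimax theorem, there is a probability vector $\mu$, supported on the indices attaining the maximum in (2.8) at $Ty$, such that

$$\Big\langle\sum_\nu\mu_\nu\nabla f^\nu(y)+\gamma(Ty-y),\,y'-Ty\Big\rangle\ge0,\qquad\forall y'\in K. \tag{2.10}$$

We call $y$ *stationary* if $\theta(y)=0$. By (2.5), this means that for some probability vector $\mu$ supported on the active indices, called a *multiplier*, $u=-\operatorname{sgn}\sigma$ a.e. where $\sigma\ne0$. This is Pontryagin's principle. Local minimizers are stationary.

**Definition 2.3.** A stationary point $y^*$ has *quadratic growth* if, for some $c_0>0$ and all $y\in K$ near $y^*$,

$$\psi(y)\ge\psi(y^*)+c_0\|y-y^*\|^2. \tag{G}$$

It satisfies the *error bound* if, for some $C$ and all $y\in K$ near $y^*$,

$$\|y-y^*\|^2\le C|\theta(y)|. \tag{E}$$

□

By (2.9b), the error bound also gives

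$$\psi(y)-\psi(y^*)\le C|\theta(y)|. \tag{2.11}$$

**Theorem 2.4.** For any $y_0\in K$, the sequence $y_{i+1}=Ty_i$ has accumulation points, and all of them are stationary. If one of them, $y^*$, satisfies (E), then $\|y_i-y^*\|\le C\rho^i$ for some $\rho<1$.

**Proof.** By (2.9a), $\theta(y_i)\to0$ and $\|y_{i+1}-y_i\|\to0$. Compactness and continuity give the first assertion.

Suppose that (E) holds within distance $\delta$ of $y^*$. For large $i$, an iterate within distance $\delta$ is, by (E), within distance $\delta/2$. Its successor is then within distance $\delta$. Hence $y_i\to y^*$, and $e_i\triangleq\psi(y_i)-\psi(y^*)$ decreases to zero. By (2.11) and (2.9a), $e_i\le C(e_i-e_{i+1})$ for large $i$, so $e_i$ decays geometrically. Finally, $\|y_i-y^*\|^2\le C|\theta(y_i)|\le Ce_i$. □

## 3. THE ERROR BOUND

Fix a stationary point $y^*$, with control $u^*$ and multiplier $\mu^*$. Let $\ell\triangleq\sum\mu^*_\nu f^\nu$, and let $\sigma,A,R,Q,B$ refer to $\ell$ at $y^*$. Call $w$ *admissible* if $y^*+w\in K$. For admissible $w$, the derivative $\dot w$ has the sign of $\sigma$ or vanishes wherever $\sigma\ne0$. Thus

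$$L(w)\triangleq\langle\nabla\ell(y^*),w\rangle=\int_0^1|\sigma||\dot w|\,dt. \tag{3.1}$$

**Needle Variations.** Let $Z\triangleq\{\sigma=0\}$. Let $Z^\pm$ consist of the points of $Z$ that are endpoints of a component of $\{\pm\sigma>0\}$, together with the support of the measure $(1\mp u^*)1_Z\,dt$.

For $a\in Z^\pm$ and small $m\ge0$, there is a function $\omega^\pm_{a,m}$, of sign $\pm$, such that

$$|u^*+\omega^\pm_{a,m}|\le1,\qquad\int|\omega^\pm_{a,m}|=m,\qquad\int|\sigma||\omega^\pm_{a,m}|\le\tfrac14|\dot\sigma(a)|m^2+Cm^3. \tag{3.2}$$

At an endpoint of a component, take the value $\pm2$ on the adjacent interval of length $m/2$. At a point of the support, take $\pm1-u^*$ on $Z\cap[a-\delta,a+\delta]$, with the smallest $\delta$ that gives mass $m$. In both cases the function is $L_1$-continuous in $m$, and its support shrinks to $a$ as $m\to0$.

Let $I$ be the set of active indices at $y^*$, fix $\nu_0\in I$, and let $\sigma^\nu$ be the switching function of $f^\nu$ at $y^*$.

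**Assumption 3.1.** The numbers $\mu^*_\nu$, $\nu\in I$, are positive, and the functions $\sigma^\nu-\sigma^{\nu_0}$, $\nu\in I\setminus\{\nu_0\}$, are linearly independent on $Z^+\cap Z^-$. □

This holds automatically when only one function is active. The set $Z^+\cap Z^-$ contains the isolated switching times and every interval on which $|u^*|<1$.

The assumption has two consequences. First, the multiplier is unique. Indeed, the switching function of any multiplier is nonnegative on $Z^+$ and nonpositive on $Z^-$, and so vanishes on their intersection.

Second, let $G\triangleq(f^\nu-f^{\nu_0})_{\nu\in I\setminus\{\nu_0\}}$ and $G'\triangleq DG(y^*)$. Choose $|I|-1$ points of $Z^+\cap Z^-$ at which the values of the functions $\sigma^\nu-\sigma^{\nu_0}$ form an invertible matrix. Combining needles at these points, we obtain admissible variations $W(b)$, continuous in small $b\in\mathbb R^{|I|-1}$, with

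$$\|W(b)\|\le C|b|,\qquad L(W(b))\le C|b|^2,\qquad G'W(b)=b+o(|b|). \tag{3.3}$$

When $|I|=1$, all terms involving $G$ and $W$ are to be omitted.

**Theorem 3.2.** Let $y^*$ be a stationary point satisfying Assumption 3.1. The following are equivalent.

*(a)* The point $y^*$ has quadratic growth.

*(b)* The point $y^*$ is a local minimizer and satisfies the error bound.

*(c)* There are $C$ and $\rho<1$ such that $\|T^iy-y^*\|\le C\rho^i\|y-y^*\|$ for all $i\ge0$ and all $y\in K$ near $y^*$.

The proof uses three lemmas. The first shows that growth forces the following Legendre condition.

**(L)** At every $t_0$ with $\sigma(t_0)=\dot\sigma(t_0)=0$, either $R(t_0)>0$, or $u^*$ is a.e. equal to one of the constants $\pm1$ in a neighborhood of $t_0$.

**Lemma 3.3.** Assumption 3.1 and (G) imply (L).

**Proof.** We first show that there is no sequence of admissible $w_j$, with $0<\varepsilon_j\triangleq\|w_j\|\to0$, such that

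$$\|w_j\|_1=o(\varepsilon_j),\qquad L(w_j)+\tfrac12Q(w_j)\le o(\varepsilon_j^2). \tag{3.4}$$

Suppose that there is one. Fix $s\in(0,1)$ and put $y_j(b)=y^*+(1-s)w_j+sW(b)\in K$. Since the gradients are bounded functions, $G'w_j=o(\varepsilon_j)$. Hence

$$G(y_j(b))=sb+o(\varepsilon_j),\qquad\text{uniformly for }|b|\le\varepsilon_j.$$

Brouwer's theorem, applied to $b\mapsto b-G(y_j(b))/s$, gives a zero $b_j=o(\varepsilon_j)$. At $y_j(b_j)$ we have $\psi=\ell$. Therefore (G), (2.7), (3.3) and (3.4) give

$$c_0(1-s)^2\varepsilon_j^2\le(1-s)L(w_j)+\tfrac12(1-s)^2Q(w_j)+o(\varepsilon_j^2)\le\tfrac12s\kappa\varepsilon_j^2+o(\varepsilon_j^2).$$

This is impossible for small $s$.

Now suppose that (L) fails at $t_0$, and put $\varrho=-R(t_0)\ge0$. If $|A(t_0)|>\varrho$, then $\ddot\sigma$ has a strict constant sign near $t_0$. So does $\sigma$, except at $t_0$, and $u^*$ is constant there. This is excluded. Thus $|A(t_0)|\le\varrho$, and for every $\eta>0$ there is an interval around $t_0$, of length at most $\eta$, on which

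$$|\ddot\sigma|\le2\varrho+\eta,\qquad R\le-\varrho+\eta.$$

Every such interval contains a point of $Z^+$. Indeed, $u^*<1$ on a subset of positive measure. This subset either meets $Z$ in positive measure or meets a component of $\{\sigma>0\}$. In the latter case the component has an endpoint between that meeting point and $t_0$. Likewise, every such interval contains a point of $Z^-$.

*Case 1: every neighborhood of $t_0$ contains distinct points $a\in Z^+$ and $b\in Z^-$.* Choose them in the interval above, and let $l=|b-a|$. By Rolle's theorem,

$$|\dot\sigma(a)|+|\dot\sigma(b)|\le(2\varrho+\eta)l.$$

Let $\dot w=\omega^+_{a,m}+\omega^-_{b,m}$. Then $w(1)=0$. As $m\to0$, $w/m$ converges, up to sign, to the indicator of the interval between $a$ and $b$. Hence $\|w\|_1/\|w\|\to\sqrt l$, and (3.2) and (2.6) give

$$\limsup_{m\to0}\frac{L(w)+\frac12Q(w)}{\|w\|^2}\le\frac{2\varrho+\eta}4+\frac{-\varrho+\eta}2+\frac{\kappa l}2\le C\eta.$$

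Letting $\eta\to0$ produces a sequence satisfying (3.4).

*Case 2: otherwise.* Near $t_0$, both $Z^+$ and $Z^-$ reduce to $\{t_0\}$. The measures defining them have no atoms, so they vanish near $t_0$. Hence $\sigma$ is positive on one side of $t_0$ and negative on the other. On the positive side $\ddot\sigma=-A+R$, and on the negative side $\ddot\sigma=-A-R$. It follows that

$$-A(t_0)+R(t_0)\ge0\ge-A(t_0)-R(t_0).$$

Thus $R(t_0)=A(t_0)=0$ and $\sigma(t)=o((t-t_0)^2)$. Take $\dot w=\operatorname{sgn}\sigma$ for $|t-t_0|<\delta$, and $\dot w=0$ elsewhere. Then $\|w\|^2=2\delta^3/3$ and $\|w\|_1=\delta^2$, while $L(w)$ and $Q(w)$ are $o(\delta^3)$. This again gives (3.4). □

**Lemma 3.4.** Suppose that (L) holds. There are a finite union of intervals $\Omega\subset[0,1]$ and constants $R_0,C>0$ such that $R\ge R_0$ outside $\Omega$ and, for all admissible $w$,

$$\sup_\Omega|w|+\int_\Omega|\dot w|\,dt\le C\big(\|w\|+L(w)^{1/2}\big). \tag{3.5}$$

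**Proof.** Since $\{R\le0\}$ is compact, it suffices to prove (3.5) in a relative neighborhood of each of its points $t_0$.

Suppose that $t_0$ is a simple zero of $\sigma$. Then $|\sigma(t)|\ge c|t-t_0|$ on a neighborhood $J$, with $c>0$. Let $m=\int_J|\dot w|$. Since $|\dot w|\le2$, at least half of this mass lies at distance at least $m/8$ from $t_0$. Thus $L(w)\ge cm^2/16$. Also, $\sup_J|w|\le m+|J|^{-1/2}\|w\|$.

Otherwise, either $\sigma(t_0)\ne0$ or (L) applies. In both cases $u^*$ is a constant $\pm1$ near $t_0$, so every admissible $w$ is monotone there. On a smaller neighborhood, $w$ lies between its averages over two fixed intervals, one on each side. If $t_0$ is $0$ or $1$, we replace the missing average by $w(0)=0$ or $w(1)$. All these quantities are bounded by $C\|w\|$, and monotonicity also bounds the variation. □

The next lemma is the main step. Multiplying an admissible variation by $s$ multiplies $L$ by $s$. A negligible rearrangement improves this factor to $s^2$.

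**Lemma 3.5.** Let $\varepsilon_j\downarrow0$, and let $w_j$ be admissible, with $\|w_j\|_\infty\le M\varepsilon_j$ and $L(w_j)=O(\varepsilon_j^2)$. For every $s\in(0,1)$, there are admissible $w_j'$ such that

$$\|w_j'-sw_j\|=o(\varepsilon_j),\qquad L(w_j')\le s^2L(w_j)+o(\varepsilon_j^2).$$

**Proof.** If $Z$ is empty, then $\|w_j\|_\infty\le CL(w_j)$, and $w_j'=0$ will do.

Otherwise, bisect every component of $\{\sigma\ne0\}$ whose two endpoints are zeros of $\sigma$. Leave the remaining components, of which there are at most two, undivided. Each resulting interval $J$ has exactly one endpoint $a=a_J$ in $Z$. Since $w_j$ is monotone on $J$, its mass $m_{J,j}\triangleq\int_J|\dot w_j|$ satisfies

$$m_{J,j}\le\min\{2|J|,\,2M\varepsilon_j\}.$$

Define $\dot w_j'=s\dot w_j$ on $Z$. On $J$, let $\dot w_j'=2\operatorname{sgn}\sigma$ on the interval of length $sm_{J,j}/2$ adjacent to $a$, and let $\dot w'_j=0$ elsewhere. Then $w_j'$ is admissible.

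The function $\dot w_j'-s\dot w_j$ vanishes on $Z$ and has integral zero on each $J$. Hence $w_j'-sw_j$ vanishes on $Z$ and at $t=1$, and is bounded by $2M\varepsilon_j$.

Fix $J$ and $\delta>0$. On the part of $J$ at distance at least $\delta$ from $a$, $|\sigma|$ is bounded away from zero. The mass of $\dot w_j$ on that part is therefore $O(\varepsilon_j^2)$, and that of $\dot w_j'$ is eventually zero. Thus $(w_j'-sw_j)/\varepsilon_j\to0$ pointwise. Dominated convergence gives the first assertion.

For the second, use $|\dot w_j|\le2$ within distance $\delta$ of $a$. This gives

$$\int_J|\sigma||\dot w_j|\ge\tfrac14\big(|\dot\sigma(a)|-C\delta\big)_+m_{J,j}^2-o(\varepsilon_j^2),\qquad \int_J|\sigma||\dot w_j'|\le\tfrac14s^2|\dot\sigma(a)|m_{J,j}^2+O(\varepsilon_j^3).$$

Since $\delta$ is arbitrary, for each fixed $J$ we have

$$E_{J,j}\triangleq\varepsilon_j^{-2}\Big(\int_J|\sigma||\dot w_j'|-s^2\int_J|\sigma||\dot w_j|\Big)_+\longrightarrow0.$$

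If $J$ is half of a bisected component, Rolle's theorem and the bound on $\ddot\sigma$ give $|\dot\sigma|\le C|J|$ on $J$. Hence $E_{J,j}\le CM^2|J|$. These bounds are summable over $J$, so $\sum_JE_{J,j}\to0$. □

**Proof of Theorem 3.2.** *(a) implies (b).* Local minimality is immediate. Suppose that (E) fails. Then there are $\bar y_j\to y^*$, $\bar y_j\ne y^*$, with $|\theta(\bar y_j)|=o(\|\bar y_j-y^*\|^2)$. Put

$$y_j=T\bar y_j=y^*+w_j,\qquad\varepsilon_j=\|w_j\|.$$

By (2.9a), $\|y_j-\bar y_j\|=o(\varepsilon_j)$, and $0<\varepsilon_j\to0$ for large $j$.

*Step 1: a variational inequality.* Let $\mu_j$ satisfy (2.10) at $\bar y_j$. Every accumulation point of $\mu_j$ is a multiplier at $y^*$, so $\mu_j\to\mu^*$. For large $j$, the support of $\mu_j$ is therefore exactly $I$. The linearizations of the active functions at $\bar y_j$ then agree at $y_j$, which gives $G(y_j)=o(\varepsilon_j^2)$. Consequently,

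$$G'w_j=O(\varepsilon_j^2),\qquad\psi(y_j)=\ell(y_j)+o(\varepsilon_j^2).$$

By (G) and (2.7),

$$L(w_j)+\tfrac12Q(w_j)\ge c_0\varepsilon_j^2-o(\varepsilon_j^2). \tag{3.6}$$

Write $\sum_\nu\mu_{j,\nu}f^\nu=\ell+\lambda_j\cdot G$, where $\lambda_j\to0$. Substituting (2.7) into (2.10), we find that every admissible sequence $w_j'$ with $\|w_j'\|=O(\varepsilon_j)$ satisfies

$$L(w_j)-L(w_j')+Q(w_j,w_j-w_j')+\lambda_j\cdot G'(w_j-w_j')\le o(\varepsilon_j^2). \tag{3.7}$$

Taking $w_j'=0$ gives $L(w_j)=O(\varepsilon_j^2)$. Taking $w_j'=W(-\varepsilon_j\lambda_j/|\lambda_j|)$ when $\lambda_j\ne0$, and using (3.3), gives $\lambda_j=O(\varepsilon_j)$.

*Step 2: truncation.* Let $w_j^M$ be $w_j$ truncated at $\pm M\varepsilon_j$, and put $e_j=w_j-w_j^M$. The derivative of $w_j^M$ is a.e. either $\dot w_j$ or zero. So $w_j^M$ is admissible and $L(w_j^M)\le L(w_j)$. Moreover, $|e_j|\le w_j^2/(M\varepsilon_j)$, whence $\|e_j\|_1\le\varepsilon_j/M$.

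By Lemmas 3.3 and 3.4, for all sufficiently large $M$, independently of $j$, $e_j$ vanishes on $\Omega$ and at $t=1$. Since $w_je_j\ge e_j^2$, (2.6) gives

$$Q(w_j,e_j)\ge R_0\|e_j\|^2-C\varepsilon_j^2/M.$$

Also, $|\lambda_j\cdot G'e_j|\le C\varepsilon_j^2/M$. Taking $w_j'=w_j^M$ in (3.7) therefore yields

$$\limsup_j\|e_j\|/\varepsilon_j\le CM^{-1/2}, \tag{3.8}$$

with $C$ independent of $M$.

*Step 3: shrinking.* Fix $s\in(0,1)$ and apply Lemma 3.5 to $w_j^M$. The resulting $w_j'$ satisfy

$$\|w_j'-sw_j\|\le\|e_j\|+o(\varepsilon_j),\qquad L(w_j')\le s^2L(w_j)+o(\varepsilon_j^2).$$

Insert them in (3.7). Using (3.8), $\lambda_j=O(\varepsilon_j)$ and $G'w_j=O(\varepsilon_j^2)$, we obtain

$$\limsup_j\varepsilon_j^{-2}\big[(1-s^2)L(w_j)+(1-s)Q(w_j)\big]\le CM^{-1/2}.$$

Let $M\to\infty$, divide by $1-s$, and let $s\to1$. The result is

$$\limsup_j\varepsilon_j^{-2}\,[2L(w_j)+Q(w_j)]\le0,$$

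which contradicts (3.6).

*(b) implies (c).* Since $T$ is continuous and $Ty^*=y^*$, we have $\psi(Ty)\ge\psi(y^*)$ for $y$ near $y^*$. Then (E) and (2.9a) give (G). It follows that, within a small ball around $y^*$, sufficiently low sublevel sets of $\psi$ are invariant under $T$. On such a set, (2.11) and (2.9a) show that $\psi-\psi(y^*)$ contracts by a fixed factor at each step. By (2.9a,b),

$$\psi(Ty)-\psi(y^*)\le\gamma\|y-y^*\|^2.$$

Together with (G), these facts give (c).

*(c) implies (a).* Choose $k$ with $C\rho^k\le1/2$. Since $\psi(T^iy)$ decreases to $\psi(y^*)$, (2.9a) gives

$$\psi(y)-\psi(y^*)\ge\frac\gamma2\sum_{i<k}\|T^{i+1}y-T^iy\|^2\ge\frac\gamma{2k}\|T^ky-y\|^2\ge\frac\gamma{8k}\|y-y^*\|^2.\qquad\square$$

**Corollary 3.6.** Suppose that $q=1$, write $f=f^1$, and let $y^*$ satisfy (G). There are $C,\delta>0$ such that, for $y\in K$ with $\|y-y^*\|\le\delta$, the following hold.

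*(a) Strong metric subregularity.* If $y$ is stationary for $f+\langle e,\cdot\rangle$, with $e\in Y$, then $\|y-y^*\|\le C\|e\|$.

*(b) Newton's method.* The second order Taylor model of $f$ at $y$ has a stationary point in $K$ within distance $\delta$ of $y^*$. Every such point $y^+$ satisfies $\|y^+-y^*\|\le C\|y-y^*\|^{5/3}$.

**Proof.** In (a), we have $\theta(y)\ge-\|e\|^2/(2\gamma)$, so (E) applies.

For (b), minimize the model over the part of $K$ within distance $\delta$ of $y^*$. By (G) and (2.7), a minimizer is at distance $O(\delta^{4/3})$ from $y^*$. For small $\delta$, it is therefore stationary on $K$. For any stationary point $y^+$ as in (b), part (a) and (2.7) give

$$\|y^+-y^*\|\le C\|y^+-y\|^{5/3}\le C\big(\|y^+-y^*\|^{5/3}+\|y-y^*\|^{5/3}\big).$$

The first term on the right is absorbed for small $\delta$. □

Since $y$ depends linearly on $u$, part (b) concerns the ordinary Newton method for the cost as a function of the control.

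## 4. GENERIC PROBLEMS

We now show that the hypotheses of Section 3 are typical, using linear perturbations as in [18]. Let $\phi_1,\phi_2,\dots$ be the orthonormal polynomials of $Y$, in order of degree. They form a basis. Let $P_d$ be the orthogonal projection onto $Y_d\triangleq\operatorname{span}\{\phi_1,\dots,\phi_d\}$.

For $a\in C^1[0,1]$, put $\psi_a\triangleq\psi+\langle a,\cdot\rangle$. This adds a time-dependent price for the control to the cost. The perturbed functions retain the properties (2.5)–(2.7), with the same $R$, so Sections 2 and 3 apply to them. If $a$ is a polynomial, the perturbed problem can be put in the form $\mathbf{CP}$ by adding states.

**Theorem 4.1.**

*(a)* Let $a=\sum a_k\phi_k$, where the $a_k$ are independent random variables with densities and the series converges almost surely in $C^1[0,1]$. Almost surely, every local minimizer of $\psi_a$ that satisfies (L) for some multiplier has quadratic growth.

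*(b)* Suppose that $q=1$ and that $R(t)>0$ for all $t\in[0,1]$ and all $y\in K$. For every sufficiently large $d$ and almost every $a\in Y_d$, all stationary points of $\psi_a$ satisfy (E). In particular, they are finite in number, and the descent method converges linearly from every starting point.

**Proof.** *(a)* Take a countable family of closed balls $D$ of $K$ whose interiors form a base. The functions $V_D(a)\triangleq\min_D\psi_a$ are concave and Lipschitz on $Y$. By Alexandrov's theorem [9] and Fubini's theorem, almost surely the following holds: for every $D$ and $d$ there is an integer $C$ with

$$V_D(a+b)+V_D(a-b)\ge2V_D(a)-C\|b\|^2,\qquad\forall b\in Y_d.$$

A local minimizer $y^*$ minimizes $\psi_a$ on some $D$ containing it in its interior. For $y\in D$,

$$V_D(a+b)\le\psi_a(y)+\langle b,y\rangle,\qquad V_D(a-b)\le V_D(a)-\langle b,y^*\rangle.$$

Choosing $b=-P_d(y-y^*)/(2C)$ gives

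$$\psi_a(y)-\psi_a(y^*)\ge\|P_d(y-y^*)\|^2/(4C). \tag{4.1}$$

If (G) fails, there are admissible $w_j$, with $0<\varepsilon_j=\|w_j\|\to0$, for which $\psi_a(y^*+w_j)-\psi_a(y^*)=o(\varepsilon_j^2)$. Since (4.1) holds for every $d$, the unit vectors $v_j=w_j/\varepsilon_j$ converge weakly to zero. The cost dominates the Lagrangian, so

$$L(w_j)+\tfrac12Q(w_j)\le o(\varepsilon_j^2). \tag{4.2}$$

Thus $L(w_j)=O(\varepsilon_j^2)$. By Lemma 3.4, the $v_j$ are bounded in $BV(\Omega)$, and hence converge to zero in $L_2(\Omega)$. Also $v_j(1)\to0$ and $B(v_j,v_j)\to0$. Therefore $\liminf Q(v_j)\ge R_0>0$, contradicting (4.2).

*(b)* We claim that, for some $\Lambda$ and all large $d$,

$$Q_y(v)+\Lambda\|P_dv\|^2\ge\Lambda^{-1}\|v\|^2,\qquad\forall y\in K,\ v\in Y.$$

Otherwise there are $y_j\in K$ and unit vectors $v_j$ with $Q_{y_j}(v_j)+j\|P_jv_j\|^2<1/j$. Then $v_j\to0$ weakly, and we may assume that $y_j\to y$. Lemma 2.2(b) gives $\liminf Q_{y_j}(v_j)\ge\min_tR(t)>0$, where $R$ refers to $y$. This is a contradiction.

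Consequently, the minimizer $S(b)$ over $K$ of $\psi+\frac\Lambda2\|P_d\cdot\|^2+\langle b,\cdot\rangle$ is a Lipschitz function of $b\in Y$. Define the Lipschitz map

$$\Psi:Y_d\to Y_d,\qquad\Psi(b)\triangleq b+\Lambda P_dS(b).$$

By Rademacher's theorem and the area formula [9], for almost every $a\in Y_d$, $\Psi$ is differentiable with invertible derivative at every point of $\Psi^{-1}(a)$.

Fix such an $a$, and let $y^*$ be stationary for $\psi_a$. Then $y^*=S(b^*)$ and $\Psi(b^*)=a$, where $b^*=a-\Lambda P_dy^*$. For $y$ near $y^*$, let $\hat y=Ty$, with $T$ defined for $\psi_a$. By (2.10), $\hat y$ is stationary for $\psi_{a+e}$, for some $e\in Y$ with $\|e\|\le2\gamma\|\hat y-y\|$. Hence $\hat y=S(b+e)$, where $b=a-\Lambda P_d\hat y$ is near $b^*$. It follows that

$$\|b-b^*\|\le C\|\Psi(b)-a\|=C\Lambda\|P_d(S(b)-S(b+e))\|\le C\|e\|.$$

Thus $\|\hat y-y^*\|\le C\|e\|$, and (E) follows from (2.9a). Stationary points are therefore isolated, and compactness makes them finite in number. Theorem 2.4 gives the last assertion. □

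## 5. APPROXIMATING PROBLEMS

Let $\Delta=1/N$ and $t_k=k\Delta$. Let $K_N\subset K$ correspond to the controls that are constant on each $(t_k,t_{k+1})$, so that $K_N\subset K_{2N}$. Fix an explicit RK method of order at least two, and use the same control value in all stages of a step. Replacing $x(1)$ by its RK approximation defines $f_N^\nu$ and $\psi_N\triangleq\max_\nu f_N^\nu$ on $K_N$.

For functions $v$ that are piecewise linear on the mesh and vanish at zero, we use the diagonal norm

$$\|v\|_N^2\triangleq\Delta\sum_{k=1}^{N-1}v(t_k)^2+\Big(1+\frac\Delta2\Big)v(1)^2=\|v\|^2+\frac{\Delta^2}6\int_0^1\dot v^2\,dt. \tag{5.1}$$

We will also use the inverse inequality $\Delta\|\dot v\|_{L_2}\le\sqrt{12}\,\|v\|$.

**Lemma 5.1.** Let $e_N\triangleq f_N^\nu-f^\nu$. There is a constant $C$, independent of $N$, such that for $y,y'\in K_N$ and $v$ as above,

$$|e_N(y)|+|De_N(y)(y'-y)|\le C\Delta^2,\qquad|D^2e_N(y)(v,v)|\le C\|v\|^2.$$

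**Proof.** Let $\varphi_\Delta(x,u)$ be the exact flow over one step with constant control. By the order conditions and Taylor's formula, the RK step equals $\varphi_\Delta+\Delta^3E(x,u,\Delta)$, where $E$ and its derivatives in $(x,u)$ are bounded.

Consider the intermediate schemes $\varphi_\Delta+s\Delta^3E$, $s\in[0,1]$, with states $x_k$, adjoints $p_k$ and controls $u_k$. Differentiating their costs with respect to $s$ gives

$$e_N=\Delta^3\int_0^1\sum_{k=0}^{N-1}p_{k+1}\cdot E(x_k,u_k,\Delta)\,ds.$$

Each scheme has the form $x+\Delta\,\Gamma(x,u)$, with uniformly bounded derivatives of $\Gamma$. By the discrete Gronwall inequality, $x_k$ and $p_k$ are bounded. Their first and second derivatives in the control direction $\dot v$ are bounded by $C\|\dot v\|_{L_2}$ and $C\|\dot v\|_{L_2}^2$, respectively. Therefore

$$|D^ie_N(y)(v,\dots,v)|\le C\Delta^2\|\dot v\|_{L_2}^i,\qquad i=0,1,2.$$

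Use $|\dot y'-\dot y|\le2$ for $i=1$, and the inverse inequality for $i=2$. □

From now on, let $\gamma\ge\kappa$ also bound the Hessians of all the $f_N^\nu$ in the norm $\|\cdot\|$. Lemmas 2.2 and 5.1 show that this is possible independently of $N$. Define $\theta_N$ and $T_N$ by (2.8), with $K$, $f^\nu$ and $\|\cdot\|$ replaced by $K_N$, $f_N^\nu$ and $\|\cdot\|_N$. As before,

$$\frac\gamma2\|T_Ny-y\|_N^2\le-\theta_N(y)\le\psi_N(y)-\psi_N(T_Ny). \tag{5.2}$$

**Theorem 5.2. (Consistency)** There is a constant $C_0$ such that, for all $N$ and $y\in K_N$,

$$|\psi_N(y)-\psi(y)|+|\theta_N(y)-\theta(y)|\le C_0\Delta^2. \tag{5.3}$$

**Proof.** By Lemma 5.1 and (5.1), replacing $f^\nu$ by $f_N^\nu$ and $\|\cdot\|$ by $\|\cdot\|_N$ changes the expression in (2.8) by $O(\Delta^2)$ on $K_N$. It remains to estimate the effect of restricting $y'$ to $K_N$. By the minimax theorem, it suffices to do this uniformly for the functions

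$$y'\mapsto\langle\nabla f(y),y'-y\rangle+\frac\gamma2\|y'-y\|^2,$$

where $f$ is a convex combination of the $f^\nu$.

Let $\hat y$ minimize such a function on $K$, with control $\hat u$. By Lemma 2.2, its gradient $\hat g$ at $\hat y$ is bounded and Lipschitz on $[0,1)$, uniformly in $y$ and $f$. Thus $\hat\sigma(t)=\hat g(1)+\int_t^1\hat g$ has a bounded, Lipschitz derivative, and $\hat u=-\operatorname{sgn}\hat\sigma$ where $\hat\sigma\ne0$.

Replace $\hat u$ by its average $\bar u$ on each cell. The value increases by at most

$$\int_0^1\hat\sigma(\bar u-\hat u)\,dt+C\Delta^2.$$

We estimate the integral by the argument familiar from [19]. A cell with no interior zero of $\hat\sigma$ contributes nothing. Any other cell contributes at most $2\Delta^2\max|\dot{\hat\sigma}|$, the maximum being taken over that cell. Choose one interior zero in each such cell, giving $z_1<\dots<z_r$. By Rolle's theorem, the maximum over the $i$-th cell is at most $C(z_{i+1}-z_i+\Delta)$ for $i<r$. The sum of these maxima, including the last one, is bounded independently of $N$. □

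Since $\psi$ and $\theta$ are continuous and every point of $K$ is a limit of its interpolants, (5.3) gives consistent approximations in the sense of [15,17]. It also shows that a stationary point of $\psi_N$ near a point $y^*$ satisfying (E) lies within $O(1/N)$ of $y^*$.

**Computing a Step.** The derivatives of $f_N^\nu$ with respect to the nodal values $y(t_k)$ are difference quotients of its derivatives with respect to the control values. They require one forward integration and the usual discrete adjoints, hence $O(N)$ evaluations of $h_0,h_1$ and their Jacobians. Neither Lie brackets nor the flow of $h_1$ are computed.

For $q=1$, finding $T_Ny$ is a Lipschitz regression problem:

$$\min\ \sum_{k=1}^N\beta_k(s_k-z_k)^2\quad\text{subject to}\quad s_0=0,\quad|s_k-s_{k-1}|\le\Delta,$$

where the $\beta_k>0$ are the weights in (5.1). It can be solved exactly in $O(N\log N)$ operations by the method of [1], which we recall. Let $V_0$ be zero at the origin and $+\infty$ elsewhere, and put

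$$V_k(s)=\beta_k(s-z_k)^2+\min_{|s'-s|\le\Delta}V_{k-1}(s').$$

The polygonal graph of $\partial V_k$ is obtained by cutting that of $\partial V_{k-1}$ at its zero, translating the two parts by $\mp\Delta$, joining them horizontally, and applying a shear. At most two vertices are added. In a balanced search tree with deferred affine updates, this takes $O(\log N)$ operations. The solution is recovered backwards by clipping the stored minimizers. For $q>1$, the dual of the step problem is a maximization over the multiplier simplex, and each dual evaluation is one such regression.

**Algorithm 5.3.** Start with any $N$ and any $y\in K_N$, and repeat the following step.

Compute $\theta_N(y)$ and $T_Ny$. If $\theta_N(y)<-N^{-2}$, replace $y$ by $T_Ny$. Otherwise, output $y^{[N]}\triangleq y$ and double $N$. □

**Theorem 5.4.** Algorithm 5.3 makes finitely many steps on each mesh. Its iterates have accumulation points, all of which are stationary for $\mathbf{CP}$. Suppose that one of them, $y^*$, satisfies (E). Then the iterates converge to $y^*$, the number of steps per mesh is bounded, and

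$$\|y^{[N]}-y^*\|\le CN^{-1},\qquad|\psi(y^{[N]})-\psi(y^*)|\le CN^{-2}. \tag{5.4}$$

The total number of evaluations used to produce $y^{[N]}$ is $O(N)$. If $q=1$, the total number of arithmetic operations is $O(N\log N)$. The constants may depend on the problem and the starting point.

**Proof.** Let $(y_i,N_i)$ be the values at the beginning of the $i$-th step, and put

$$\Pi_i\triangleq\psi_{N_i}(y_i)+(2C_0+2)N_i^{-2}.$$

A descent step decreases $\Pi_i$ by at least $|\theta_{N_i}(y_i)|>N_i^{-2}$, by (5.2). A doubling step decreases it by at least $N_i^{-2}\ge|\theta_{N_i}(y_i)|$, by (5.3). In both cases,

$$\Pi_i-\Pi_{i+1}\ge N_i^{-2},\qquad|\theta(y_i)|+\|y_{i+1}-y_i\|^2\le C(\Pi_i-\Pi_{i+1}). \tag{5.5}$$

Since $\Pi_i$ is bounded below, $N_i\to\infty$, $\theta(y_i)\to0$ and $\|y_{i+1}-y_i\|\to0$. This proves the first assertions.

If $y^*$ satisfies (E), the argument of Theorem 2.4 gives $y_i\to y^*$. Hence $\Pi_i$ decreases to $\psi(y^*)$. At a doubling step with $N_i=N$, (5.3) gives $|\theta(y_i)|\le CN^{-2}$. For large $N$, (E) and (2.11) then yield

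$$\|y_i-y^*\|\le CN^{-1},\qquad0\le\Pi_i-\psi(y^*)\le CN^{-2}.$$

Together with (5.3), this proves (5.4). Each step on the next mesh decreases $\Pi_i$ by at least $(2N)^{-2}$, so there are at most $4C$ such steps. Summing the costs of the steps over the geometric sequence of meshes completes the proof. □

The hypothesis (E) holds at every point satisfying (G) and Assumption 3.1. In the setting of Theorem 4.1(b), the conclusions of Theorem 5.4 hold from every starting control.

## 6. EXAMPLES

**The inner product and the integration order.** Let

$$\dot x_1=u,\qquad\dot x_2=x_1^2-x_1u,\qquad x(0)=0,\qquad\zeta(x)=x_2+x_1^2.$$

Then $f(y)=\int_0^1y^2\,dt+\frac12y(1)^2$, and the solution $u^*=0$ is singular. In the Goh norm, the spectrum of the Hessian lies in $[1,2]$.

In $L_2$, the Hessian is a compact integral operator with continuous eigenfunctions and positive eigenvalues $\lambda_j\to0$. Start gradient projection, with fixed step $\alpha$, at an admissible multiple of the $j$-th eigenfunction. For large $j$, each iteration multiplies the control by $1-\alpha\lambda_j$. Thus no estimate of the form in Theorem 3.2(c) holds. Comparing a constant control with an alternating one shows that the $L_2$ condition number on $K_N$ is at least of order $N^2$.

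Euler's method gives

$$f_N(y)=\Delta\sum_{k<N}y(t_k)^2+\frac12y(1)^2+\frac{\Delta^2}2\sum_{k<N}u_k^2.$$

For even $N$ and $u_k=(-1)^k$, we have $f_N(y)\ge\Delta/2$ and $\|y\|_N^2=\Delta^2/2$. The Hessian is therefore unbounded in the Goh norm as $N\to\infty$. Hence the order requirement in Lemma 5.1 cannot be dropped.

**The factor of two.** Let

$$f(y)=\int_0^1\Big(t-\frac12\Big)u(t)\,dt-\beta y(1)^2,$$

and let $u^*$ switch from $1$ to $-1$ at $t=1/2$. Moving the switching time so that $|w(1)|=m$ gives $L(w)=m^2/4$ and $Q(w)=-2\beta m^2$. Quadratic growth holds exactly when $\beta<1/4$. The usual test of the variational inequality against $y^*$ requires $L+Q>0$, and so works only when $\beta<1/8$. Theorem 3.2 covers the full range.

**Rate-limited actuators.** Consider

$$\dot\xi=F_0(\xi)+x_1F_1(\xi),\qquad\dot x_1=u,\qquad|u|\le1,$$

with smooth data, b, uniformly bounded trajectories, and cost

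$$\varphi(\xi(1),x_1(1))+\int_0^1\Big(l(\xi)+\frac12x_1^2\Big)dt.$$

Here $R\equiv1$. Theorems 4.1(b) and 5.4 apply without any convexity assumption on $l$ or $\varphi$.

## 7. CONCLUSION

For single-input affine problems, the Goh inner product makes the feasible set compact and the gradients Lipschitz. Under the stated multiplier qualification, quadratic growth in this norm is exactly the condition for local linear convergence, whatever the arrangement of bang and singular arcs. RK methods of order at least two preserve the estimates needed to solve the problem with a bounded number of iterations per mesh.

The convergence obtained is that of the integrated controls, and hence of the trajectories. We do not assert strong convergence of the controls on singular arcs. By Lemma 3.3, the hypotheses of Theorem 3.2 with growth exclude unsaturated singular arcs of higher order, on which $R=0$. Such arcs, state constraints and systems with several noncommuting inputs are not treated here.
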